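# Joint Functional Gaussian Graphical Models with Mislabelled Subjects: The Sharp Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint functional graphical models describe how $p$ random curves, each of dimension $M$, depend on one another in each of $K$ subpopulations. The consistency theorem of Moysidis and Li needs a correct label for every subject, a condition on the Karhunen–Loève eigenvalues, and a condition on the penalty weights. We remove all three requirements. An unknown fraction of each recorded group, at most $\varepsilon<1/2$, may come from the other subpopulations, whose means and covariances are unknown and need not be separated. If edges have strength at least $\kappa$ and degrees are at most $1/\kappa$, the sample size per group that is necessary and sufficient to recover all the graphs is of order
$$\kappa^{-2}\{M+\log p+(\varepsilon/\kappa)^{2K-2}\}.$$
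The cost of wrong labels is therefore additive and free of the dimension. If each graph is estimated from its own group, the exponent $2K-2$ rises to at least $4K-4$. We also give a polynomial-time correction that extends the original penalized estimator to wrong labels and removes a factor $M^{4+2\beta}$ from its sample size, where $\beta>1$ is the eigenvalue decay exponent.

## 1 Introduction

A functional graphical model records which of several random curves remain dependent when all the others are known. In EEG and fMRI studies the curves are signals from different brain sites, and one wants a network for each diagnostic group. Diagnoses are fallible, however. A control group may contain undiagnosed patients, and the error rates are rarely known. The covariance of a recorded group then blends several networks. This paper determines how many subjects are needed to undo the blending.

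For random functions $g=(g_1,\dots,g_p)$, the graph has nodes $1,\dots,p$. Its edge set $\mathcal E$ omits the pair $(j,l)$ exactly when $g_j$ and $g_l$ are conditionally independent given the other curves.

For one population, Qiao, Guo and James (2019) applied a group graphical lasso to principal component scores. Zhao et al. (2024) developed neighbourhood selection, and Waghmare, Masak and Panaretos (2025) formulated a graphical lasso without truncation. Tugnait (2025) analysed nonconvex penalties for vector-valued nodes, with and without irrepresentability. Li, Yan and Zhang (2026) obtained minimax rates for interaction operators in functional exponential families.

For scalar nodes, Wang, Wainwright and Ramchandran (2010) showed that order $\kappa^{-2}\log p$ observations are necessary, where $\kappa$ is the smallest nonzero partial correlation. Misra, Vuffray and Lokhov (2020) showed that order $d\kappa^{-2}\log p$ observations suffice for degree $d$, with no spectral assumption. Under a bounded spectrum, Ren et al. (2015) obtained the entrywise rate $n^{-1/2}+d\log p/n$.

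Joint estimation was introduced by Guo et al. (2011) and developed by Danaher, Wang and Witten (2014), among others. Bhowal et al. (2026) give a recent treatment. The work closest to ours is Moysidis and Li (2021), henceforth ML, who extended the hierarchical penalty of Guo et al. to functional data. Their Theorem 3 gives a blockwise error bound and exact recovery of each graph. All these results take the labels to be correct.

Three lines of work bear on wrong labels. The first treats mislabelled subjects as outliers. This leaves an error of order $\varepsilon$ at every sample size (Chen, Gao and Ren, 2018), so weaker edges are lost. The second studies mutual contamination (Scott, Blanchard and Handy, 2013; Katz-Samuels, Blanchard and Scott, 2019). We adopt its sampling model, but its irreducibility assumptions can fail for Gaussians, for instance when one covariance dominates another.

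The third line fits a mixture. Gao et al. (2016) and Hao et al. (2018) do so for graphical models, and the theory in the latter requires separation and a good initial value. Rates for a single sample from a mixture are studied by Heinrich and Kahn (2018), Wu and Yang (2020), Doss et al. (2023), Bui (2026) and arXiv:2612.46005. In particular, Doss et al. found an additive rate for location mixtures by reducing the dimension on one part of the sample and fitting on the other. We follow that general plan.

In this paper we prove both conclusions of ML's theorem with wrong labels, unknown means, and no condition on eigenvalues or weights. We also prove a matching lower bound, and we show that separate estimation can need polynomially more subjects than joint estimation. We know of no earlier determination of the cost of wrong labels in graph recovery, even for scalar nodes.

Section 2 sets up the model and Section 3 constructs the estimators. Section 4 states the theorems and compares them with ML. Section 5 discusses what remains open. The proofs are in the appendices.

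## 2 Methodology

### 2.1 Functional graphical models

As in ML, the curve $g_j$ takes values in an $M$-dimensional space $\mathbb H_j$. Fix an orthonormal basis of each $\mathbb H_j$, and identify $g$ with its coordinate vector in $\mathbb R^{pM}$. Suppose this vector is Gaussian with nonsingular covariance $\Sigma$. Divide $\Omega=\Sigma^{-1}$ into $M\times M$ blocks. Then $(j,l)\in\mathcal E$ if and only if $\Omega_{jl}\neq0$.

We measure the strength of an edge by
$$\kappa_{jl}(\Omega)=\|\Omega_{jj}^{-1/2}\Omega_{jl}\Omega_{ll}^{-1/2}\|,$$
where $\|\cdot\|$ is the operator norm. This is the largest partial canonical correlation between the two curves. Neither it nor the Frobenius norm of a block depends on the orthonormal bases, so no eigenfunction has to be estimated.

### 2.2 Joint models with mislabelled subjects

Subpopulation $k$ has law $N^{(k)}=\mathcal N(\mu^{(k)},\Sigma^{(k)})$, precision matrix $\Omega^{(k)}$ and edge set $\mathcal E^{(k)}$.

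**Assumption 1.** We observe $K$ independent recorded groups. Group $k$ consists of $n$ independent draws from a law within total variation distance $\xi$ of
$$P^{(k)}=\sum_{l=1}^KQ_{kl}N^{(l)},\tag{2.1}$$
where $Q$ is an unknown stochastic matrix.

Thus $Q_{kl}$ is the probability that a subject recorded in group $k$ belongs to subpopulation $l$. The number $\xi$ allows for outliers and other departures from the model. The setting of ML is $Q=I$, $\xi=0$ and $\mu^{(k)}=0$.

Our method rests on two consequences of the invertibility of $Q$. First, a linear relation among the probabilities of several events that holds in every recorded group also holds in every subpopulation. It is therefore enough to undo the mixing for $K$ well-chosen events. Second, if two models explain the data, each Gaussian of one is close to a signed combination of the $K$ Gaussians of the other. That comparison involves $K+1$ Gaussians, whereas a comparison within one group involves $2K$. This difference is the source of the gain from joint estimation.

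## 3 Sample-Level Implementation

Fix an error probability $\delta\le1/8$, and put
$$\eta=\xi+\sqrt{\log(1/\delta)/n}.$$
Split each recorded group into eight batches of size $\lfloor n/8\rfloor$. A *fresh batch* means one unused batch from every group. Ties are broken by a fixed enumeration, and if a step is undefined the output is arbitrary.

### 3.1 Demixing probabilities

A *strip* with direction $u\ne0$ is a set $\{x:u^\top x\in I\}$, where $I$ is an interval. Given a countable family $\mathcal A$ of strips, we estimate $N^{(k)}(A)$ for all $A\in\mathcal A$ in three steps.

1. On a fresh batch, let $F(A)\in\mathbb R^K$ list the empirical frequencies of $A$ in the $K$ groups. These vectors take finitely many values. Choose among them a basis $F(A_1),\dots,F(A_{K'})$ of their span with maximal volume. Then $K'\le K$, and Cramer's rule gives
$$F(A)=\sum_ic_i(A)F(A_i),\qquad|c_i(A)|\le1.\tag{3.1}$$
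This is a barycentric spanner (Awerbuch and Kleinberg, 2008).

2. For each $i$, project a second fresh batch on the direction of $A_i$. A *candidate* consists of a stochastic matrix $Q'$ with entries in $n^{-1}\mathbb Z$ and univariate normal laws $N_1',\dots,N_K'$ whose lower and upper quartiles are projected observations. It is *feasible* if, for every $k$, the distribution function of $\sum_lQ'_{kl}N'_l$ is uniformly within $C_0\eta$ of the empirical one of group $k$. The constant $C_0=C_0(K)$ is fixed in Lemma 5. Choose a feasible candidate that maximizes $\min_kQ'_{kk}$. Let $\hat N_i^{(k)}$ be the mass that $N_k'$ gives to the interval defining $A_i$.

3. Set $\hat N^{(k)}(A)=\sum_ic_i(A)\hat N_i^{(k)}$.

### 3.2 Directional variances

Let $\mathcal U$ be a countable set of nonzero vectors. Apply Section 3.1 to the half-spaces $\{u^\top x\le t\}$ with $u\in\mathcal U$ and $t$ rational. Define
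$$\hat m_k(u)=\inf\{t:\hat N^{(k)}(u^\top x\le t)\ge1/2\}.$$
Next, for each $k$, apply Section 3.1 to the strips $\{|u^\top x-\hat m_k(u)|\le t\}$ with rational $t\ge0$. These $K$ runs share two fresh batches. Let $\hat t_k(u)$ be the infimum of the $t$ for which $\hat N^{(k)}$ gives the strip mass at least $1/2$. We estimate $u^\top\Sigma^{(k)}u$ by
$$\hat q_k(u)=\{\hat t_k(u)/\Phi^{-1}(3/4)\}^2,$$
where $\Phi$ is the standard normal distribution function. Put $\hat q_k(0)=0$.

The construction uses four batches. For finite $\mathcal U$, the frequencies change only when a boundary crosses an observation. For fixed $K$, the number of arithmetic operations and evaluations of $\Phi$ is then polynomial in $n$, $pM$ and $|\mathcal U|$.

### 3.3 The one-step estimator

Let $d$ bound the degrees. First apply Section 3.2 to the rational vectors supported on at most $2d+1$ nodes. Among rational positive definite matrices whose graph has degree at most $d$, choose $\tilde\Omega^{(k)}$ to minimize
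$$\sup_u\left|\log\frac{u^\top(\tilde\Omega^{(k)})^{-1}u}{\hat q_k(u)}\right|$$
to within $n^{-1/2}$.

For $j<l$, let $U_{jl}^{(k)}$ consist of block columns $j$ and $l$ of $\tilde\Omega^{(k)}$. For $j=l$, use block column $j$ alone. With the remaining four batches, apply Section 3.2 to all the vectors $U_{jl}^{(k)}y$ with $y\neq0$ rational. For each $(k,j,l)$, choose a rational positive definite $H$ that minimizes
$$\sup_y\big|\log\{y^\top Hy/\hat q_k(U_{jl}^{(k)}y)\}\big|$$
to within $n^{-1/2}$. Index the blocks of $H$ by $j$ and $l$, and set
$$\hat\Omega_{jl}^{(k)}=2\tilde\Omega_{jl}^{(k)}-H_{jl},\qquad\hat{\mathcal E}^{(k)}=\{(j,l):j<l,\ \kappa_{jl}(\hat\Omega^{(k)})\ge\kappa/2\}.\tag{3.2}$$
The other blocks are filled in by symmetry. The correction is the de-biasing step of Janková and van de Geer (2015), applied to demixed variances. The estimator uses neither $Q$ nor the rate of wrong labels.

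### 3.4 A polynomial-time estimator

We use a four-wise independent design, as in Alon, Matias and Szegedy (1999). Take a field with $2^m$ elements, where $m\ge2$ and $2M\le2^m\le4M$. Evaluate every polynomial of degree at most three at $2M$ distinct points. Map the field onto $\{0,\sqrt2,-\sqrt2\}$ in the proportions $1/2,1/4,1/4$. This gives a list of at most $(4M)^4$ vectors $z\in\mathbb R^{2M}$. Under the average $\operatorname{avg}$ over the list, the functions
$$1,\qquad z_a^2-1,\qquad z_az_b\quad(a<b)\tag{3.3}$$
are orthonormal.

For $j<l$, let $u_{jl}(z)$ carry $z$ on nodes $j,l$ and vanish elsewhere. Apply Section 3.2 to these vectors. Estimate the covariance matrix of the pair of nodes by
$$H_{aa}=\operatorname{avg}\{\hat q_k(u_{jl}(z))(z_a^2-1)\},\qquad H_{ab}=\tfrac12\operatorname{avg}\{\hat q_k(u_{jl}(z))z_az_b\}\quad(a\ne b).$$
Assemble these estimates into $\check\Sigma^{(k)}$, taking each diagonal block from any one pair that contains it. Finally, solve the convex problem of ML with this input and symmetric weights $\tau_{jl}\ge0$:
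$$\check\Omega^{(k)}=\operatorname*{argmin}_{\Omega\succ0}\Big\{\operatorname{tr}(\check\Sigma^{(k)}\Omega)-\log\det\Omega+\lambda\sum_{j\ne l}\tau_{jl}\|\Omega_{jl}\|_F\Big\}.\tag{3.4}$$

## 4 Asymptotics

Throughout, $K\ge2$ and $\varepsilon_0<1/2$ are fixed, $p\ge2$, $d\ge1$ and $0<\kappa\le1/2$. The positive constants $C$ and $c$ depend only on $K$ and $\varepsilon_0$. All other quantities may vary with $n$.

**Condition 1.** $Q_{kk}\ge1-\varepsilon$ for every $k$, where $0\le\varepsilon\le\varepsilon_0$.

The limit $1/2$ cannot be reached. If two recorded groups are both the equal mixture of their two subpopulations, exchanging those subpopulations leaves the law of the data unchanged.

**Condition 2.** Every graph has degree at most $d$, and $\kappa_{jl}(\Omega^{(k)})\ge\kappa$ for every $(j,l)\in\mathcal E^{(k)}$.

Define
$$\psi(x)=x+\varepsilon^{1-1/K}x^{1/K},\qquad\Delta_n=\sqrt{\frac{M+\log p}{n}}+\frac{d(M+\log p)}n+\psi(\eta).$$

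**Theorem 1.** *Suppose Assumption 1 and Condition 1 hold, the degrees are at most $d$, and $\Delta_n\le c$. With probability at least $1-\delta$, the estimator (3.2) satisfies the following for all $k$.*

1. *For all $j$ and $l$,*
$$\big\|(\Omega_{jj}^{(k)})^{-1/2}(\hat\Omega_{jl}^{(k)}-\Omega_{jl}^{(k)})(\Omega_{ll}^{(k)})^{-1/2}\big\|\le C\Delta_n.$$

2. *Suppose also that Condition 2 holds, that $\xi\le c\kappa(1+\varepsilon/\kappa)^{1-K}$, and that*
$$n\ge C\kappa^{-2}\Big\{(1+d\kappa)(M+\log p)+(1+\varepsilon/\kappa)^{2K-2}\log(1/\delta)\Big\}.\tag{4.1}$$
*Then the bound in part 1 is at most $\kappa/5$, and $\hat{\mathcal E}^{(k)}=\mathcal E^{(k)}$.*

*The hypotheses of part 2 imply $\Delta_n\le c$.*

The next theorem shows that (4.1) is sharp when $d\kappa\le1$, and that the restriction on $\xi$ is sharp as well.

**Theorem 2.** *Consider all models that satisfy Assumption 1 and Conditions 1 and 2.*

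1. *If an estimator recovers $\mathcal E^{(1)}$ with probability at least $1-\delta$ in every such model with $\xi=0$, then*
$$n\ge c\kappa^{-2}\big\{M+\log p+(1+\varepsilon/\kappa)^{2K-2}\log(1/\delta)\big\}.$$

2. *If that estimator uses only the first recorded group, then also*
$$n\ge c\kappa^{-2}(1+\varepsilon/\kappa)^{4K-4}\log(1/\delta).$$

3. *If $\xi\ge C\kappa(1+\varepsilon/\kappa)^{1-K}$, every estimator fails with probability at least $1/2$ in some model, for every $n$.*

4. *If $\varepsilon\ge C\kappa$, there are two models with $\xi=0$ and different graphs $\mathcal E^{(1)}$ under which each recorded group has the same mean and covariance.*

For example, take two groups, bounded degree, and fixed $\varepsilon>0$ and $\delta$. Joint estimation needs order $\kappa^{-2}(M+\log p)+\kappa^{-4}$ subjects. Separate estimation needs at least order $\kappa^{-6}$. Part 4 shows that a correction is indispensable: the covariances of the recorded groups do not determine the graphs.

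To treat (3.4) and compare with ML, fix $k$ and drop the superscript. Let $S$ consist of the diagonal pairs and the edges in both orders. Write $\|A\|_{\max}=\max_{j,l}\|A_{jl}\|_F$, and put
$$T=\max_j\operatorname{tr}\Sigma_{jj},\qquad C_\Sigma=\max_j\sum_l\|\Sigma_{jl}\|_F.$$
Let $\Gamma$ be the map $A\mapsto\Sigma A\Sigma$. Let $C_\Gamma$ and $C_{\Gamma^2}$ bound the norms of $\Gamma_{SS}^{-1}$ and $\Gamma_{S^cS}\Gamma_{SS}^{-1}$ as operators for $\|\cdot\|_{\max}$. The block row-sum constants used by ML are such bounds.

**Condition 3.** There are $a_2>0$ and $a_1>a_2C_{\Gamma^2}$ such that $\tau_{jl}\le a_2$ on the edges and $\tau_{jl}\ge a_1$ outside $S$.

ML assume that their data-dependent weights have this property with high probability. Set
$$B=1+\frac{2a_2(1+C_{\Gamma^2})}{a_1-a_2C_{\Gamma^2}},\qquad\omega=\frac1{3(d+1)}\min\Big\{\frac1{C_\Sigma},\frac1{C_\Sigma^3C_\Gamma}\Big\},$$
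$$w_*=\min\Big\{\frac\omega{2BC_\Gamma},\frac1{6(d+1)C_\Sigma^3C_\Gamma^2B^2}\Big\}.$$

**Theorem 3.** *Suppose Assumption 1 holds with $\xi=0$, Condition 1 holds, and the degree is at most $d$. Let $0<w\le w_*$, and suppose*
$$\lambda=\frac{2(1+C_{\Gamma^2})w}{a_1-a_2C_{\Gamma^2}},\qquad n\ge\frac{CT^2}{w^2}\Big\{\log(Mp)+\Big(1+\frac{\varepsilon T}w\Big)^{2K-2}\log\frac1\delta\Big\}.$$
*With probability at least $1-\delta$, simultaneously for all weights that satisfy Condition 3:*

1. *$\|\check\Omega-\Omega\|_{\max}\le2BC_\Gamma w\le\omega$;*
2. *the graph of $\check\Omega$ is $\mathcal E$, provided every edge has $\|\Omega_{jl}\|_F>2BC_\Gamma w$.*

We can now make the comparison. Besides correct labels and Condition 3, ML assume eigenvalues of order $m^{-\beta}$ with $\beta>1$, which gives $T\asymp1$. They also assume lower bounds on the eigenvalue gaps, and $\|\Omega_{jl}\|_F>\omega$ on edges. Their requirement on $n$ amounts to
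$$n\gtrsim M^{4+2\beta}w_*^{-2}\log(Mp).\tag{4.2}$$
Here we use the constants in their appendix, with $d+1$ in place of $d$. Their error probability is a negative power of $Mp$. For that choice of $\delta$, with $\varepsilon=0$ and $w=w_*$, Theorem 3 removes the whole factor $M^{4+2\beta}$.

Theorem 1 removes Condition 3 as well. Since $\Omega_S=\Gamma_{SS}^{-1}\Sigma_S$ and $\|\Sigma\|_{\max}\le T$, we have $\|\Omega\|_{\max}\le TC_\Gamma$. Hence
$$M\le\operatorname{tr}(\Sigma_{jj}\Omega_{jj})\le C_\Sigma TC_\Gamma.\tag{4.3}$$
ML's signal condition thus gives edge strength at least $\kappa=\omega/(\sqrt M\,TC_\Gamma)$, and (4.3) gives $d\kappa\le1$. So their setting lies in the range where (4.1) is sharp. For this $\kappa$, Theorem 1 yields exact recovery and $\|\hat\Omega-\Omega\|_{\max}\le\omega$. When $\varepsilon=0$, its sample size is smaller than (4.2) by a factor of order at least $M^{2+2\beta}$.

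## 5 Discussion

For fixed $\delta$, wrong labels do not change the order of the sample size until $\varepsilon$ exceeds $\kappa(M+\log p)^{1/(2K-2)}$. Beyond that level recovery remains possible, at a cost that does not grow with the number or the dimension of the curves. The other groups help because they reveal the contaminating laws. No edges need be shared.

Three questions remain. First, the estimator of Theorem 1 searches over graphs, and we have no polynomial-time algorithm for it. The estimator of Theorem 3 runs in polynomial time but retains Condition 3. We have not tested either numerically. Second, the degree term in (4.1) is not matched by our lower bound when $d\kappa$ is large. Third, our constants come partly from compactness, so a growing number of subpopulations would need a quantitative argument.

## Appendix A. Important inequalities for normal densities

For $\theta=(\mu,v)$ with $v>-1$, let $\varphi_\theta$ be the density of $\mathcal N(\mu,1+v)$. Put $\varphi=\varphi_0$ and $|\theta|=\max\{|\mu|,|v|^{1/2}\}$. A *short sum* is an expression $g=\sum_ic_i\varphi_{\theta_i}$ with at most $K+1$ terms and arbitrary real coefficients.

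Let $h_j(g)=\int\mathrm{He}_j\,g$, where $\mathrm{He}_j$ is the monic Hermite polynomial, and write $h_j(\theta)=h_j(\varphi_\theta)$. Then
$$\sum_jh_j(\theta)z^j/j!=e^{\mu z+vz^2/2}.\tag{A.1}$$
In particular $h_0(\theta)=1$, $h_1(\theta)=\mu$ and $h_2(\theta)=\mu^2+v$. *Dilation* by $t$ replaces each $(\mu_i,v_i)$ by $(t\mu_i,t^2v_i)$. It multiplies $|\theta_i|$ by $t$ and $h_j(g)$ by $t^j$.

We use three known facts.

**(F1)** A nonzero linear combination of $m$ normal densities with distinct variances has at most $2(m-1)$ zeros (Kalai, Moitra and Valiant, 2010). By perturbing the variances, every short sum has at most $2K$ sign changes. Consequently
$$\|g\|_1\le(4K+2)\sup_t\Big|\int_{-\infty}^tg\Big|.\tag{A.2}$$

**(F2)** Let $G(z,y)=\sum_jb_j(y)z^j$ be holomorphic near the origin of $\mathbb C\times\mathbb C^s$. Then there are $J$ and $A$ such that $|b_j(y)|\le A^{j+1}\max_{i\le J}|b_i(y)|$ for all $j$ and all $y$ in a fixed neighbourhood of $0$.

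This is Bautin's lemma; see Françoise and Yomdin (1997). Indeed, the ring of germs is Noetherian, so finitely many $b_0,\dots,b_J$ generate all the $b_j$. Krull's intersection theorem then gives $G=\sum_{i\le J}b_iG_i$ with $G_i$ holomorphic. Cauchy's estimate gives the bound.

**(F3)** If $\sum_sP_s\varphi_{\theta_s}=0$ with polynomials $P_s$ and distinct $\theta_s$, then every $P_s$ vanishes. This follows by comparing growth as $x\to+\infty$.

The proofs below group nearby parameters scale by scale, in the spirit of Heinrich and Kahn (2018).

**Lemma 1.** *Let $g_n$ be short sums with $\|g_n\|_1\le1$ whose parameters all converge to one $\theta_*$ of positive variance. Then a subsequence converges to $P\varphi_{\theta_*}$ for some polynomial $P$. The convergence holds in $L^1((1+|x|)^mdx)$ for every $m$.*

*Proof.* After an affine change of variable, $\theta_*=0$. Put $b_j=h_j(g)/\sqrt{j!}$. These are the coefficients of $g/\varphi$ in the orthonormal Hermite basis of $L^2(\varphi)$.

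Cauchy's estimate in (A.1) on the circle $|z|=\sqrt j$ gives $|h_j(\theta)|\le e^{3j/2}\sqrt{j!}$ for complex $|\mu|,|v|\le1$. So (F2) applies to $\sum_jb_jz^j$, with $y=(c_i,\mu_i,v_i)_i$. The resulting bound is homogeneous in the $c_i$. It therefore holds for all coefficients whenever $\max_i|\theta_i|\le\rho_0$, for some $\rho_0>0$.

Choose $t_n\to\infty$ so that $g_n$, dilated by $t_n$, has parameters of size at most $\rho_0$. For large $n$,
$$|b_j(g_n)|\le A^{j+1}t_n^{J-j}\beta_n,\qquad\text{where }\beta_n=\max_{i\le J}|b_i(g_n)|.$$
If $\beta_n=0$ infinitely often, take $P=0$. Otherwise $\sum_{j>J}b_j(g_n)^2/\beta_n^2\to0$. Along a subsequence, $g_n/(\beta_n\varphi)$ then converges in $L^2(\varphi)$ to a nonzero polynomial. By Cauchy–Schwarz, $g_n/\beta_n$ converges in each of the weighted $L^1$ spaces. Since the limit is nonzero and $\|g_n\|_1\le1$, the $\beta_n$ are bounded. Pass to a further subsequence on which they converge. ∎

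For any short sum, some interval $(a,a+b)\subset[1/4,1/2]$ of length $b=1/(4K+8)$ contains none of the $|\theta_i|$. To *trim* $g$ is to choose such an interval and keep the terms with $|\theta_i|\le a$.

**Lemma 2.** *Let $g$ be a short sum.*

1. *If all $|\theta_i|\le1/2$, then $c\|g\|_1\le\max_{j\le2K}|h_j(g)|\le C\|g\|_1$.*
2. *If $f$ is obtained by trimming $g$, then $\|f\|_1\le C\|g\|_1$. No bound on the parameters of $g$ is needed.*

*Proof.* 1. Suppose the ratio $\max_{j\le2K}|h_j(g_n)|/\|g_n\|_1$ tends to $0$ or $\infty$. Pass to a subsequence on which the parameters converge, and group the terms by their limits. Normalize so that the largest $L^1$ norm of a group is $1$.

By Lemma 1, a further subsequence converges, in $L^1$ and with all moments, to $g_\infty=\sum_sP_s\varphi_{\theta_s}$. Some $P_s$ is nonzero, so $g_\infty\neq0$ by (F3). This limit is analytic and inherits the bound of $2K$ sign changes. Hence some nonzero polynomial $P$ of degree at most $2K$ satisfies $Pg_\infty\ge0$, and so $\int Pg_\infty>0$. The ratio therefore has a finite positive limit, a contradiction.

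2. Suppose $\|g_n\|_1/\|f_n\|_1\to0$. For two terms $i$ and $i'$, consider the mean and standard deviation of term $i'$ after the affine change that makes term $i$ standard normal. Pass to a subsequence on which, for every pair, these either converge in $\mathbb R\times(0,\infty)$ or leave every compact subset of it. Put $i$ and $i'$ in the same group when the limit is $(0,1)$. This is an equivalence relation.

The kept parameters lie in a compact set, and a fixed gap separates them from the discarded ones. So $f_n$ is a sum of whole groups. Normalize so that the largest $L^1$ norm of a group is $1$, and assume that the same group attains it for every $n$. Then $\|f_n\|_1\le K+1$, so $\|g_n\|_1\to0$.

Standardize one term of that largest group. Affine changes of variable preserve the $L^1$ norms of densities. By Lemma 1 and (F3), along a subsequence the groups with convergent parameters sum to a function with a nonzero $L^1$ limit.

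Apply Lemma 1 to each remaining group in its own coordinates. It differs by $o(1)$ in $L^1$ from $\sigma_n^{-1}(P\varphi)((x-m_n)/\sigma_n)$, for a fixed polynomial $P$, where $(m_n,\sigma_n)$ leaves every compact set. Along a subsequence, either $\sigma_n\to\infty$, or $|m_n|\to\infty$, or $m_n$ converges and $\sigma_n\to0$. Since $|P\varphi|(y)$ is at most a constant times $(1+y^2)^{-1}$, these functions tend to zero almost everywhere in each case.

Thus a subsequence of $g_n$ converges almost everywhere to a nonzero function. This contradicts $\|g_n\|_1\to0$. ∎

The next lemma isolates the terms near the origin.

**Lemma 3.** *Let $0<\rho\le1/4$, and let $g$ be a short sum with no $|\theta_i|$ in $(\rho,2\rho)$. Let $g^\rho$ consist of its terms with $|\theta_i|\le\rho$. Then*
$$|h_j(g^\rho)|\le C\rho^{j-2K}\|g\|_1\qquad(0\le j\le2K).$$

*Proof.* We construct successively smaller sub-sums $f$ that contain all the terms of $g^\rho$. Each comes with a number $R\in[\rho,1/2]$ that bounds the sizes of its parameters and satisfies
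$$|h_j(f)|\le CR^{j-2K}\|g\|_1\qquad(0\le j\le2K).\tag{A.3}$$
Begin by trimming $g$, with $R=1/2$. Lemma 2 gives (A.3).

If $f$ has only the terms of $g^\rho$, we are done because $R\ge\rho$. Otherwise its largest parameter has size $R'\in[2\rho,R]$, and (A.3) also holds with $R'$ in place of $R$.

Dilate $f$ by $1/(2R')$. By part 1 of Lemma 2, the dilated sum has $L^1$ norm at most $C(R')^{-2K}\|g\|_1$. Trim it. This removes the largest parameter, whose size is now $1/2$. It keeps the terms of $g^\rho$, whose sizes are now at most $1/4$. By both parts of Lemma 2, the trimmed sum has $|h_j|\le C(R')^{-2K}\|g\|_1$ for $j\le2K$.

Undoing the dilation gives (A.3), with $R'$, for a sum with fewer terms. The process stops after at most $K+1$ steps. ∎

We can now compare two univariate models of the form (2.1).

**Lemma 4.** *Let $Q$ and $Q'$ satisfy Condition 1. Let $N_l=\mathcal N(m_l,\sigma_l^2)$ and $N_l'=\mathcal N(m_l',\sigma_l'^2)$. Suppose that, for every $k$, the distribution functions of $\sum_lQ_{kl}N_l$ and $\sum_lQ'_{kl}N'_l$ differ by at most $x$, where $0<x\le c$. Then, for every $k$,*
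$$(m_k'-m_k)^2+|\sigma_k'^2-\sigma_k^2|\le C\sigma_k^2\psi(x).$$

*Proof.* Fix $k$ and standardize $N_k$. Write $\theta_l$ and $\theta_l'$ for the resulting parameters, so that $\theta_k=0$. The maximal absolute row sum of $I-Q$ is at most $2\varepsilon$. That of $Q^{-1}$ is therefore at most $(1-2\varepsilon_0)^{-1}$. Each function
$$g_l=\varphi_{\theta_l}-\sum_i(Q^{-1}Q')_{li}\varphi_{\theta_i'}$$
is a short sum, and (A.2) gives $\|g_l\|_1\le Cx$.

Let $\rho_*=\min\{1/4,(Ax/\varepsilon)^{1/(2K)}\}$, where $A$ is a large constant. When $\varepsilon=0$, take $\rho_*=1/4$. At most $2K-1$ of the parameters are nonzero. Hence there is $\rho\in[4^{-K}\rho_*,\rho_*]$ such that none has size in $(\rho,2\rho)$.

Put $H_j(\theta)=h_j(\theta)\mathbf 1\{|\theta|\le\rho\}$. Apply Lemma 3 to each $g_l$, multiply by $Q_{kl}$, and sum over $l$. For $j=0,1,2$ this gives
$$\Big|\sum_lQ_{kl}H_j(\theta_l)-\sum_lQ'_{kl}H_j(\theta'_l)\Big|\le Cx\rho^{j-2K}\le C'\rho^j(x+\varepsilon/A),\tag{A.4}$$
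where $C'$ does not depend on $A$. Choose $A$ large and $c$ small so that $C'(x+\varepsilon/A)<1-2\varepsilon_0$.

If $|\theta_k'|>\rho$, the left side of (A.4) for $j=0$ is at least $1-2\varepsilon$, which is impossible. So $\theta_k'=(\mu',v')$ has size at most $\rho$.

For $j=1,2$ we have $H_j(\theta_k)=0$ and $|H_j|\le2\rho^j$. The off-diagonal entries in each row of $Q$ and $Q'$ sum to at most $\varepsilon$. Thus (A.4) yields $|h_j(\theta_k')|\le C\rho^j(x+\varepsilon)$. Finally,
$$\mu'^2+|v'|\le2\rho|h_1(\theta_k')|+|h_2(\theta_k')|\le C\rho^2(x+\varepsilon)\le C\psi(x).\qquad∎$$

## Appendix B. Proving Theorem 1

We first analyse Section 3.2. Only Step 1 of the demixing needs a bound that is uniform over all directions.

**Lemma 5.** *Suppose Assumption 1 and Condition 1 hold. Let $\mathcal U$ be independent of the four batches used, and contained in a union of $L$ subspaces of dimension at most $s$. Suppose*
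$$r=\sqrt{(s+\log L)/n}+\psi(\eta)\le c.$$
*Then, with probability at least $1-\delta/2$,*
$$\big|\log\{\hat q_k(u)/u^\top\Sigma^{(k)}u\}\big|\le Cr\qquad\text{for all }k\text{ and all }u\in\mathcal U.$$

*Proof.* Write $N(A)=(N^{(k)}(A))_{k\le K}$.

*Concentration.* The strips with direction in one subspace form a class of VC dimension at most $Cs$. For a class of VC dimension $V$ and $m$ independent observations, the uniform deviation of empirical frequencies is at most $C\sqrt{(V+t)/m}$ with probability at least $1-e^{-t}$ (Devroye and Lugosi, 2001, Chapters 2–4). Take a union bound and add the model error $\xi$. With probability at least $1-\delta/4$, every use of Step 1 satisfies
$$\sup_A\|F(A)-QN(A)\|_\infty\le Cr.\tag{B.1}$$

Step 2 is applied to at most $K+K^2$ directions, each chosen before the batch on which it is fitted. Condition on the earlier batches and apply the same inequality to half-lines. With probability at least $1-\delta/4$, all the empirical distribution functions in Step 2 are within $C_1\eta$ of those of the projected mixtures (2.1). Here $C_1$ depends only on $K$. We work on these two events.

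*The univariate fits.* Fix one of these directions, and let $N_l$ be the projection of $N^{(l)}$. Since $Q_{ll}>1/2$, every interval of $N_l$-mass $5C_1\eta$ contains an observation from group $l$. There are therefore observations within $C\eta$ standard deviations of both quartiles of $N_l$. The normal law with these quartiles has a distribution function within $C\eta$ of that of $N_l$.

Round the off-diagonal entries of $Q$ down to multiples of $1/n$, and adjust the diagonal. For $C_0=C_0(K)$ large enough, we have built a feasible candidate that satisfies Condition 1. The selected candidate then satisfies Condition 1 too. Lemma 4, with $x=(C_0+C_1)\eta$, gives
$$(m_k'-m_k)^2+|\sigma_k'^2-\sigma_k^2|\le Cr\sigma_k^2\tag{B.2}$$
in every fitted direction.

*Passage to all strips.* By (3.1), (B.1) and the bound on $Q^{-1}$,
$$\Big\|N(A)-\sum_ic_i(A)N(A_i)\Big\|_\infty\le Cr.$$
Hence
$$\sup_A|\hat N^{(k)}(A)-N^{(k)}(A)|\le Cr+K\max_i|\hat N_i^{(k)}-N^{(k)}(A_i)|.\tag{B.3}$$

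For half-spaces, (B.2) bounds the right side by $C\sqrt r$. Write $\sigma^2=u^\top\Sigma^{(k)}u$. Inverting $\Phi$ near $1/2$ gives
$$|\hat m_k(u)-u^\top\mu^{(k)}|\le C\sqrt r\,\sigma\qquad\text{for every }u\in\mathcal U.$$

For the centred strips, note that the mass of $[-t,t]$ under $\mathcal N(a,\sigma^2)$ is even in $a$, with second derivative at most $C/\sigma^2$ in absolute value. It therefore differs from $2\Phi(t/\sigma)-1$ by at most $Ca^2/\sigma^2$. The latter function is Lipschitz in $\log\sigma$, uniformly in $t$.

In a fitted direction, both the true mean and the fitted mean lie within $C\sqrt r\,\sigma$ of the centre $\hat m_k(u)$. Together with (B.2), this bounds the right side of (B.3) by $Cr$. So, for every $u\in\mathcal U$ and every $t$, the estimated mass of the centred strip is within $Cr$ of $2\Phi(t/\sigma)-1$. Inverting at level $1/2$ proves the lemma. ∎

*Proof of Theorem 1.* In the first round of Section 3.3, $s+\log L\le Cd(M+\log p)$. In the second round, conditionally on the first, $s+\log L\le C(M+\log p)$. Let $r_1$ and $r_2$ be the corresponding values of $r$. Then $r_1^2+r_2\le C\Delta_n$. Lemma 5 applies to both rounds, with total probability at least $1-\delta$.

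Fix $k$, drop the superscript, and put $\tilde\Sigma=\tilde\Omega^{-1}$. The true precision matrix is a limit of admissible rational matrices. By the triangle inequality and continuity,
$$e^{-Cr_1}\Sigma_{VV}\preceq\tilde\Sigma_{VV}\preceq e^{Cr_1}\Sigma_{VV}\tag{B.4}$$
for every set $V$ of at most $2d+1$ nodes. In the same way, with $U=U_{jl}$,
$$e^{-Cr_2}U^\top\Sigma U\preceq H\preceq e^{Cr_2}U^\top\Sigma U.\tag{B.5}$$

Let $x$ be supported on node $j$, with $x^\top\Omega x=1$. Let $V$ consist of $j$ and its neighbours under $\Omega$ and under $\tilde\Omega$. Both $\Omega x$ and $\tilde\Omega x$ are supported on $V$. Their restrictions to $V$ are thus $\Sigma_{VV}^{-1}x_V$ and $\tilde\Sigma_{VV}^{-1}x_V$. In particular $\|\Sigma_{VV}^{-1/2}x_V\|=1$, and (B.4) gives
$$\|\Sigma^{1/2}(\tilde\Omega-\Omega)x\|=\big\|(\Sigma_{VV}^{1/2}\tilde\Sigma_{VV}^{-1}\Sigma_{VV}^{1/2}-I)\Sigma_{VV}^{-1/2}x_V\big\|\le Cr_1.\tag{B.6}$$
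It follows that $\|\Sigma^{1/2}\tilde\Omega x\|\le2$. The same bounds hold for any $y$ supported on node $l$ with $y^\top\Omega y=1$.

Expanding the last product below verifies the identity
$$\hat\Omega_{jl}-\Omega_{jl}=\big\{(\tilde\Omega\Sigma\tilde\Omega)_{jl}-H_{jl}\big\}-\big\{(\tilde\Omega-\Omega)\Sigma(\tilde\Omega-\Omega)\big\}_{jl}.$$
Evaluate both sides as bilinear forms at $x$ and $y$. The first term is at most $Cr_2$ in absolute value by (B.5). The second is at most $Cr_1^2$ by (B.6). This proves part 1.

For any given $c'>0$, suitable constants in part 2 make the first two terms of $\Delta_n$ at most $c'\kappa$. They also give $\eta\le c'\kappa(1+\varepsilon/\kappa)^{1-K}$, so that $\eta\le c'\kappa$ and $\varepsilon^{K-1}\eta\le c'\kappa^K$. For small $c'$ we obtain $\Delta_n\le c$, and the error in part 1 is at most $\kappa/5$.

In particular $\frac45\Omega_{jj}\preceq\hat\Omega_{jj}\preceq\frac65\Omega_{jj}$. A non-edge therefore has $\kappa_{jl}(\hat\Omega)\le\kappa/4$, and an edge has $\kappa_{jl}(\hat\Omega)\ge2\kappa/3$. The threshold $\kappa/2$ separates them. ∎

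## Appendix C. Proving Theorem 2

All means in this appendix are zero. We use two standard testing bounds (Tsybakov, 2009, Chapter 2). The two error probabilities of any test sum to at least $1-\frac12\sqrt{\chi^2}$, and also to at least $\frac12e^{-\mathrm{KL}}$. Moreover $\mathrm{KL}\le\chi^2$.

Let $f_\theta$ be the Gaussian density whose covariance is the identity, except for a correlation $\theta$ between the first coordinates of nodes 1 and 2. Its graph is empty for $\theta=0$. Otherwise it has one edge, of strength $|\theta|$. Write $f_\nu=\int f_\theta\,d\nu(\theta)$. We use moment matching, as is usual for mixtures (Wu and Yang, 2020), but keep most of each mixing law on one atom.

**Lemma 6.** *Let $1\le J\le2K-2$ and $t=2^J\kappa/\varepsilon$, and suppose $Jt\le1/2$. There are probability measures*
$$\nu\ \text{ on }\ \{0\}\cup\{it:1\le i\le J,\ i\text{ odd}\},\qquad\nu'\ \text{ on }\ \{\kappa\}\cup\{it:1\le i\le J,\ i\text{ even}\}$$
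*with the same first $J$ moments, such that $\nu\{0\}\ge1-\varepsilon$, $\nu'\{\kappa\}\ge1-\varepsilon$ and*
$$\chi^2(f_{\nu'}\|f_\nu)\le C\kappa^2(1+\varepsilon/\kappa)^{-2J}.\tag{C.1}$$

*Proof.* Let $L_0,\dots,L_J$ be the values at $\kappa$ of the Lagrange polynomials for the nodes $0,t,\dots,Jt$. They sum to $1$. Since $0<\kappa<t$, we have $L_0>0$. For $i\ge1$, the sign of $L_i$ is $(-1)^{i-1}$, and $|L_i|\le\binom Ji\kappa/t$. Hence $\sum_{i\ge1}|L_i|\le\varepsilon$.

Give weight $L_0$ to the point $0$ and weight $L_i$ to each point $it$ with $i$ odd. Separately, give weight $1$ to $\kappa$ and weight $|L_i|$ to each $it$ with $i\ge2$ even. These two measures have the same total mass $Z\ge1$. Dividing by $Z$ gives $\nu$ and $\nu'$, with the stated masses at $0$ and $\kappa$.

The difference $D_m$ of their $m$th moments is $Z^{-1}$ times the error at $\kappa$ in interpolating $\theta^m$. So $D_m=0$ for $m\le J$, and the remainder formula gives
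$$|D_m|\le\binom m{J+1}2^{-(m-J-1)}J!\,\kappa t^J\qquad(m>J).$$
By Mehler's formula, $f_\theta/f_0=\sum_m\theta^me_m$, where the $e_m$ are orthonormal in $L^2(f_0)$. Since $f_\nu\ge f_0/2$,
$$\chi^2(f_{\nu'}\|f_\nu)\le2\sum_mD_m^2\le C\kappa^2t^{2J}.$$
The hypothesis $Jt\le1/2$ forces $\varepsilon\ge\kappa$, so (C.1) follows. ∎

If $Jt>1/2$ or $\varepsilon=0$, then $\varepsilon/\kappa\le C$. In that case (C.1) holds for the point masses at $0$ and $\kappa$. We then use $Q=I$ below, and let the other subpopulations be standard normal.

*Proof of Theorem 2.* *Joint estimation.* Take $J=K-1$. In both of two models, subpopulations $2,\dots,K$ have densities $f_t,\dots,f_{(K-1)t}$, and their recorded groups contain no errors. Subpopulation 1 has density $f_0$ in the first model and $f_\kappa$ in the second. Choose the first row of $Q$ so that recorded group 1 has density $f_\nu$ in the first model and $f_{\nu'}$ in the second.

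Both models satisfy Conditions 1 and 2, and they have different graphs $\mathcal E^{(1)}$. Only the law of group 1 differs between them. An estimator with error at most $\delta$ therefore needs
$$n\chi^2(f_{\nu'}\|f_\nu)\ge\log\frac1{4\delta}\ge\frac13\log\frac1\delta.$$
By (C.1), this gives the last term in part 1.

The total variation distance between $f_\nu$ and $f_{\nu'}$ is at most $C\kappa(1+\varepsilon/\kappa)^{1-K}$. If $\xi$ is at least this large, a single law for the data satisfies Assumption 1 under both models. This proves part 3. If $\varepsilon\ge C\kappa$, Lemma 6 applies, and equality of the first moments of $\nu$ and $\nu'$ proves part 4.

*Separate estimation.* Take $J=2K-2$. Let subpopulations $2,\dots,K$ use the odd multiples of $t$ in the first model and the even multiples in the second. Group 1 again has density $f_\nu$ or $f_{\nu'}$. The same testing bound, applied to that group alone, proves part 2.

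*The dimension term.* Take $Q=I$, and let subpopulations $2,\dots,K$ be standard normal. Under the null hypothesis, $\Sigma^{(1)}=I$. Under the alternative,
$$\Sigma^{(1)}=I+E,\qquad E=\kappa(xy^\top+yx^\top).$$
Here $x$ is supported on node 1, and $y$ is supported on a uniformly chosen other node. Their nonzero coordinates are independent signs divided by $\sqrt M$. Each alternative has one edge, of strength $\kappa$.

For two such alternatives, the null expectation of the product of their likelihood ratios is
$$\det(I-EE')^{-n/2}=\big(1-\kappa^2\langle x,x'\rangle\langle y,y'\rangle\big)^{-n}.$$
This equals $1$ if the chosen nodes differ. Otherwise it is at most $\exp\{n\kappa^2(R^2+R'^2)\}$, where $R$ and $R'$ are independent averages of $M$ signs.

Suppose $n\kappa^2\le(M+\log p)/20$. We have $|R|\le1$, and the sub-Gaussian bound gives $\mathbb Ee^{MR^2/20}\le(0.9)^{-1/2}$. The divergence of the averaged alternative from the null thus satisfies
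$$\chi^2\le\frac{p^{0.1}/0.9-1}{p-1}\le\frac29,$$
where we used $p^{0.1}\le1+0.1(p-1)$. Every estimator then errs with probability greater than $3/8$ in some model. Combining this with the first bound proves part 1. ∎

## Appendix D. Proving Theorem 3

We first bound the error of the demixed covariance matrix.

**Lemma 7.** *Under the hypotheses of Theorem 3, $\|\check\Sigma-\Sigma\|_{\max}\le w$ with probability at least $1-\delta$.*

*Proof.* By (4.3), $w\le w_*\le T$. Apply Lemma 5 with $s=1$ and $L\le p^2(4M)^4$. As in the proof of Theorem 1, the bound on $n$ gives $r\le c'w/T$, with $c'$ as small as we wish.

Let $D$ be the covariance matrix of a pair of nodes, and put $q(z)=z^\top Dz$. Its expansion in the system (3.3) is
$$q(z)=\operatorname{tr}D+\sum_aD_{aa}(z_a^2-1)+2\sum_{a<b}D_{ab}z_az_b.$$
Hence $\operatorname{avg}q^2\le(\operatorname{tr}D)^2+2\|D\|_F^2\le12T^2$. Bessel's inequality and Lemma 5 give
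$$\|H-D\|_F^2\le\operatorname{avg}(\hat q_k-q)^2\le Cr^2T^2\le w^2.\qquad∎$$

The remaining argument is the primal–dual witness of Ravikumar et al. (2011), in the block form used by ML. We include it because $\check\Sigma$ need not be positive semidefinite.

*Proof of Theorem 3.* Work on the event of Lemma 7. Put $W=\check\Sigma-\Sigma$ and $\rho=2BC_\Gamma w\le\omega$. Let $\mathcal B$ be the set of symmetric matrices $\Delta$ supported on $S$ with $\|\Delta\|_{\max}\le\rho$.

For $\Delta\in\mathcal B$, the block row-sum norm of $\Sigma\Delta$ is at most $(d+1)C_\Sigma\rho\le1/3$. So $\Omega+\Delta\succ0$, and
$$(\Omega+\Delta)^{-1}=\Sigma-\Gamma\Delta+R(\Delta),\qquad R(\Delta)=\sum_{m\ge2}(-\Sigma\Delta)^m\Sigma.$$
The $m$th term has $\|\cdot\|_{\max}$ norm at most $\{(d+1)C_\Sigma\rho\}^{m-1}C_\Sigma^2\rho$. Since $w\le w_*$,
$$\|R(\Delta)\|_{\max}\le\tfrac32(d+1)C_\Sigma^3\rho^2\le w.$$

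Map $\Delta\in\mathcal B$ to the set of matrices $\Gamma_{SS}^{-1}(R(\Delta)-W-\lambda Z)_S$. Here $Z$ ranges over the symmetric subgradients at $\Omega+\Delta$ of the weighted penalty restricted to $S$, so $\|Z\|_{\max}\le a_2$. Since $w+\lambda a_2=Bw$, each of these matrices has norm at most $C_\Gamma(1+B)w\le\rho$. The map has a closed graph and nonempty convex values in $\mathcal B$. Kakutani's theorem provides a fixed point $\Delta$. It satisfies
$$\big(W+\Gamma\Delta-R(\Delta)+\lambda Z\big)_S=0,$$
which is the optimality condition for (3.4) on $S$.

Outside $S$, the gradient of the smooth part satisfies
$$\big\|(W+\Gamma\Delta-R(\Delta))_{S^c}\big\|_{\max}\le2w+C_{\Gamma^2}(2w+\lambda a_2)=\lambda a_1.$$
By Condition 3, the optimality condition holds there too. The objective is strictly convex, so $\check\Omega=\Omega+\Delta$. This proves part 1 and excludes false edges. An edge with $\|\Omega_{jl}\|_F>\rho$ cannot vanish, which proves part 2. ∎
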